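# Contextual Stochastic Bilevel Optimization without Conditional Samples: A Near-Optimal Fully First-Order Reduction to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual stochastic bilevel optimization (CSBO) attaches a lower-level problem to every context. General algorithms draw many samples conditional on one context, whereas many data sets record each context once. We determine the worst-case cost of solving CSBO from joint samples, given a model of the lower-level solution. We assume a strongly convex lower level, smooth sample losses and bounded gradient noise.

Our algorithm is a fully first-order reduction to online least-squares regression. If the lower-level solutions and their difference quotients lie in a class that can be learned to accuracy of order $\epsilon$ in $N$ rounds, it finds an $\epsilon$-stationary point with $\mathcal O(N/\epsilon)$ samples and gradients. It needs no model of the adjoint and no condition on the context distribution. The complexity is $\widetilde{\mathcal O}(D\epsilon^{-3})$ for Lipschitz models with $D$ bounded parameters. It is $\mathcal O(\epsilon^{-5})$ for kernel models whose coefficients are bounded and Lipschitz in the upper-level variable.

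We prove that both rates are optimal up to logarithms in high dimension, the first for $\log(1/\epsilon)\lesssim D\le\mathrm{poly}(1/\epsilon)$. The lower bounds count oracle calls, and allow derivatives of every order and reuse of polynomially many samples. Since conditional samples permit $\widetilde{\mathcal O}(\epsilon^{-4})$, they are strictly more powerful, even when the lower-level solution is linear in the context.

## 1 Introduction

Contextual stochastic bilevel optimization (CSBO), due to Hu et al. (2023), is the problem

$$
\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\eta,\xi}[f(x,y^\star(x;\xi);\eta,\xi)],\qquad y^\star(x;\xi):=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)], \tag{1}
$$

where $g$ is strongly convex in $y$ and the context $\xi$ ranges over an arbitrary space $\Xi$. We call the map $y^\star(x;\cdot)$ the *response*. Applications include meta-learning, end-to-end learning and instrumental variable regression.

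Hu et al. (2023) find an $\epsilon$-stationary point of (1) with $\widetilde{\mathcal O}(\epsilon^{-4})$ calls to second-order oracles. Anonymous (n.d.), the starting point of this work, obtains $\widetilde{\mathcal O}(\epsilon^{-6})$ with gradients alone. Both methods fix a context, draw a sequence of samples from $\mathbb P_{\eta|\xi}$, and solve the lower-level problem from a cold start. The latter paper identifies the loss of warm starts as a central difficulty. It also notes that the alternative of Bouscary et al. (2025), a basis expansion of the response, requires analyticity and conditions on $\mathbb P_\xi$.

In observational data, conditional samples are unavailable. Information must then pass between contexts through a model of the response, such as a kernel expansion or a neural network. We ask how much harder CSBO is than fitting that model once.

There are two obstacles. First, $\nabla F$ involves the *adjoint*, the solution of a linear system with the conditional Hessian of $g$. The adjoint can depend arbitrarily on $\xi$ even when the response is linear, so it need not be learnable. Second, the response changes at each of the $\epsilon^{-2}$ outer iterations.

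Under the regularity conditions of Assumption 2.1, our contributions are the following.

- We reduce CSBO to online regression over any class that approximates the responses and their difference quotients. The total cost is that of $\mathcal O(1/\epsilon)$ regressions (Theorem 3.1). The algorithm uses only joint samples and gradients.
- We avoid learning the adjoint. We construct a bounded function whose residual in the adjoint equation is nearly orthogonal to the regression class. It may be far from the adjoint and still give an accurate hypergradient.
- We prove that the factor $1/\epsilon$ is necessary in the worst case, up to logarithms (Theorem 3.3). For kernel responses with bounded Lipschitz coefficients, the dimension-free complexity is therefore $\widetilde\Theta(\epsilon^{-5})$. This separates joint sampling from conditional sampling.

### 1.1 Related Work

Several methods use joint samples and a model. Bouscary et al. (2025) reach $\widetilde{\mathcal O}(\epsilon^{-3})$ when a small, well-conditioned basis approximates the response. Ruszczyński & Yang (2024) and Smith & Ruszczyński (2026) track a parametric model in conditional stochastic optimization. Petrulionyte et al. (2024) learn both the response and the adjoint. El Khoury et al. (2025) give generalization bounds for kernel bilevel problems, and El Khoury et al. (2026) debias the hypergradient when the response is a conditional expectation. To our knowledge, no earlier work gives matching oracle bounds in terms of the complexity of the response model.

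For single-level problems, $\epsilon^{-3}$ is optimal under mean-squared smoothness (Arjevani et al., 2023), and up to logarithms for smooth reusable samples (Chen et al., 2026). The $\Omega(\epsilon^{-6})$ bilevel bound of Gu et al. (2026) concerns general unbiased gradient estimates. It does not apply when a smooth sample loss can be evaluated at several points, as it can here.

Our proofs borrow several ideas. The penalty function is that of Kwon et al. (2023) and Anonymous (n.d.). The use of a regression oracle follows Foster & Rakhlin (2020) on contextual bandits. Our substitute for the adjoint is an approachability strategy (Blackwell, 1956; Abernethy et al., 2011), and it plays the role of balancing weights (Hirshberg & Wager, 2021). The update schedule is a form of nested variance reduction (Zhou et al., 2020; Chen et al., 2026). The lower bound uses the rotated chain of Carmon et al. (2020) and gates like those of Arjevani et al. (2023). Its new element is a separate regression problem that conceals each link.

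### 1.2 Preliminaries and Notation

Write $\zeta=(\eta,\xi)$ and $\bar g=\mathbb E_{\eta|\xi}[g]$. Subscripts $1$ and $2$ denote the $x$ and $y$ blocks of a vector or derivative. Let $\mathbb B$ be the unit ball of $\mathbb R^{d_y}$, and let $\operatorname{sgn}(p)=p/\|p\|$ with $\operatorname{sgn}(0)=0$.

For $h:\Xi\to\mathbb R^{d_y}$, set $\|h\|_{\mathbb P}=(\mathbb E_\xi\|h(\xi)\|^2)^{1/2}$ and $\|h\|_\infty=\sup_\xi\|h(\xi)\|$. When such a map appears as an argument next to a sample $\zeta$, it is evaluated at the context of that sample. For a real random variable, $|X|_2=(\mathbb EX^2)^{1/2}$. We assume that the expectations in (1) exist and that all maps and suprema are measurable. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides logarithmic factors.

An algorithm draws i.i.d. joint samples. It sees each context, and accesses $\eta$ only through oracle calls. A call names one drawn sample and one point, and returns derivatives of $f$ and $g$ there. An output $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. *Complexity* means the number of samples plus the number of calls.

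## 2 Algorithms

**Assumption 2.1.** *There are $\ell\ge1\ge\mu>0$ and $\Delta>0$ such that, for every $\zeta$:*

*(i) $g(x,\cdot;\zeta)$ is $\mu$-strongly convex for every $x$.*

*(ii) $f$, $\nabla f$, $\nabla g$ and $\nabla^2g$ are $\ell$-Lipschitz in $(x,y)$.*

*(iii) $\|\nabla_2g(x,0;\zeta)\|\le\ell$ for every $x$.*

*Moreover, $F(x_0)-\inf F\le\Delta$.*

Conditions (i) and (ii) are those of Anonymous (n.d.). Condition (iii) replaces the variance and initialization conditions of that paper by a bound on every sample. We write $\kappa=\ell/\mu$.

Let $\mathcal H$ be a class of maps $\Xi\to\mathbb B$ that is closed under multiplication by scalars in $[-1,1]$. An *online regression oracle* is a deterministic procedure that is told a horizon $n$. In round $i$ it announces a predictor $h_i:\Xi\to\mathbb B$ and then receives a pair $(\xi_i,b_i)\in\Xi\times\mathbb B$. Its regret is

$$
\sum_{i=1}^n\|h_i(\xi_i)-b_i\|^2-\inf_{h\in\mathcal H}\sum_{i=1}^n\|h(\xi_i)-b_i\|^2.
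$$

Fix an accuracy $\alpha<1$ that is a power of two. It will be of order $\epsilon$.

**Assumption 2.2.** *There are $B\ge1$ and an integer $N\ge\alpha^{-2}$ such that:*

*(i) On every sequence of length $n\le N$, the regret is at most $R:=\alpha^2N$.*

*(ii) Whenever $\rho\in[\alpha,1]$ is a power of two and $\|x'-x\|\le\rho$, each of the maps*

$$
y^\star(x;\cdot)\qquad\text{and}\qquad\frac{y^\star(x';\cdot)-y^\star(x;\cdot)}{\rho}
$$

*is within $\alpha$ of a member of $B\mathcal H$ in the norm $\|\cdot\|_{\mathbb P}$.*

Thus $N$ is the cost of one regression to accuracy $\alpha$. For parametric models, the condition on difference quotients needs no separate hypothesis; see Corollary 3.2(b).

### 2.1 The Basic Update

We use the oracle through a *forecaster* with parameter $\theta\in(0,1/2]$. In round $i$ the forecaster announces

$$
p_i(\xi)=\frac{h_i(\xi)}{\max\{\theta,\|h_i(\xi)\|\}}.
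$$

It receives a context $\xi_i$ and a *signal* $s_i\in\mathbb B$. It then gives the oracle the label

$$
b_i=\theta p_i(\xi_i)-\tfrac14(s_i+\nu_i),\qquad \nu_i=p_i(\xi_i)\mathbf 1\{\|h_i(\xi_i)\|>\theta\}. \tag{2}
$$

This label lies in $\mathbb B$.

Next, consider the penalty function $L(x,z,y,\lambda;\zeta)=f(x,z;\zeta)+\lambda(g(x,z;\zeta)-g(x,y;\zeta))$. Put $\lambda=\alpha^{-2}$ and $z=y-v/\lambda$, and define

$$
\Gamma(x,y,v;\zeta):=(\nabla_xL,\ \nabla_zL+\nabla_yL)=\nabla f(x,z;\zeta)+\lambda\big(\nabla g(x,z;\zeta)-\nabla g(x,y;\zeta)\big).
$$

This vector costs three gradients. It approximates

$$
\Gamma^0(x,y,v;\zeta):=\big(\nabla_1f-\nabla^2_{12}g\,v,\ \ \nabla_2f-\nabla^2_{22}g\,v\big),
$$

where the derivatives are taken at $(x,y;\zeta)$. We use $\Gamma^0$ only in the analysis.

Let $J=D_xy^\star(x;\xi)$. By Lemma A.1, *every* bounded map $v$ of the context satisfies

$$
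\nabla F(x)=\mathbb E\big[\Gamma^0_1(x,y^\star,v;\zeta)+J^\top\Gamma^0_2(x,y^\star,v;\zeta)\big]. \tag{3}
$$

The adjoint removes the second term by making $\mathbb E[\Gamma^0_2\mid\xi]=0$. It suffices, however, that $\Gamma_2^0$ be nearly orthogonal to $\mathcal H$, because $B\mathcal H$ approximates the directional derivatives of the response.

To achieve this, we let the forecaster propose a test function $p_i$ and move $v$ a fixed distance along $\operatorname{sgn}(p_i)$. Strong convexity makes the resulting change in $\Gamma_2^0$ nonpositively correlated with $p_i$. The regret bound extends this property, approximately, to all of $\mathcal H$.

A *state* is a tuple $\sigma=(x,y,v,G)$. Here $y$ and $v$ are maps of the context, and $G$ estimates $\nabla F(x)$. Algorithm 1 moves a state to a new point. It also accepts an empty state $\varnothing$. In that case $y=v=0$ and $G=0$, and the subtracted terms in steps 2 and 4 are omitted.

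**Algorithm 1** $\ \mathrm{Update}(\sigma,x',\rho)$

1. Set $n=\lceil\rho^{3/2}N\rceil$. Set $a=\kappa$ if $\sigma=\varnothing$, and $a=6\kappa^2B\rho$ otherwise.
2. *(Response loop.)* Start a forecaster with $\theta=1/(8\kappa)$. For $i=1,\dots,n$, draw a fresh $\zeta_i$ and send the signal
$$s_i=\frac{\nabla_2g(x',y+B\rho p_i;\zeta_i)-\nabla_2g(x,y;\zeta_i)}{2\ell B\rho}.$$
3. Set $y'=y+\frac{B\rho}{n}\sum_ip_i$.
4. *(Balancing loop.)* Start a new forecaster with $\theta=\frac12\sqrt{R/n}$. For $i=1,\dots,n$, set $w_i=a\operatorname{sgn}(p_i)$, draw a fresh $\zeta_i$, compute
$$d_i=\Gamma(x',y',v+w_i;\zeta_i)-\Gamma(x,y,v;\zeta_i),$$
and send the signal $s_i=-d_{i,2}/(4\ell a)$.
5. Set $v'=v+\frac1n\sum_iw_i$ and $G'=G+\frac1n\sum_id_{i,1}$.

**Output:** $\sigma'=(x',y',v',G')$.

### 2.2 Derivation of Algorithm 2

Updating each state from its predecessor would accumulate error. We instead update along a binary tree, so that each state depends on at most one update of each scale. We restart each time the iterates have traveled a distance $\rho_0$, the largest power of two not exceeding $1/(6\kappa^2B)$.

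**Algorithm 2**

**Input:** $x_0$ and a power of two $\alpha\le\rho_0$. Set $K=\alpha^{-2}$.

For $k=0,\dots,K-1$:

1. If $\rho_0/\alpha$ divides $k$, set $\sigma_k=\mathrm{Update}(\varnothing,x_k,1)$.
2. Otherwise, let $2^j$ be the largest power of two dividing $k$, and set $\sigma_k=\mathrm{Update}(\sigma_{k-2^j},x_k,2^j\alpha)$.
3. Let $G_k$ be the last entry of $\sigma_k$, and set $x_{k+1}=x_k-\alpha\operatorname{sgn}(G_k)$.

**Output:** $\hat x=x_{\hat k}$, where $\hat k$ is uniform among the $K/2$ indices with the smallest $\|G_k\|$.

## 3 Complexity Analysis

In the upper bounds, $C$ denotes a constant bounded by a polynomial in $\ell,1/\mu,B,\Delta$. It does not depend on $d_x$, $d_y$ or the distribution. All proofs are in Appendix A.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $\alpha\le\rho_0$. Then Algorithm 2 satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le C\alpha^2$. It uses at most $CN/\alpha$ joint samples, gradient evaluations and rounds of the regression oracle.*

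A *Lipschitz model with $D$ parameters and scale $M\ge1$* is a known family $\{h_\vartheta\}$, indexed by a subset of the ball of radius $M$ in $\mathbb R^D$, with $\|h_\vartheta-h_{\vartheta'}\|_\infty\le M\|\vartheta-\vartheta'\|$. Neural networks with bounded weights, bounded inputs and Lipschitz activations are examples.

**Corollary 3.2.** *Under Assumption 2.1, for small $\epsilon$, Algorithm 2 finds an $\epsilon$-stationary point with the following complexities.*

*(a) Suppose $y^\star(x;\xi)=W(x)\varphi(\xi)$, where $\varphi$ is a known map into the unit ball of a Hilbert space. Suppose $W$ is bounded by $B$ and $B$-Lipschitz in the Hilbert–Schmidt norm. Then the complexity is $\mathcal O(\epsilon^{-5})$.*

*(b) Suppose every response is within $c\epsilon^2$, in $\|\cdot\|_{\mathbb P}$, of a known finite set $\mathcal Y$, where $c>0$ depends only on $\ell,\mu,\Delta$. Then the complexity is $\mathcal O(\epsilon^{-3}\log(|\mathcal Y|/\epsilon))$. In particular, it is $\mathcal O(D\epsilon^{-3}\log(M/\epsilon))$ if every response belongs to a Lipschitz model with $D$ parameters and scale $M$.*

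Part (b) requires neither a well-conditioned model nor continuity of its parameter in $x$. Our second theorem matches both parts.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Fix $A\ge3$, let $\epsilon$ be sufficiently small, and put $q=\lceil16A\log(1/\epsilon)\rceil$. For each integer $1\le d\le\epsilon^{-A}$, there is a family of instances of (1) such that:*

*(i) Assumption 2.1 holds with absolute constants, $d_y=q$, $d_x=\mathrm{poly}(1/\epsilon)$, and $\xi$ is uniform on $\{\pm d^{-1/2}\}^d$.*

*(ii) All responses belong to one Lipschitz model with $D=qd+1$ parameters and scale $\mathrm{poly}(1/\epsilon)$. If $d\le c\epsilon^{-2}$, they also satisfy the hypothesis of Corollary 3.2(a) with $\varphi(\xi)=\xi$ and an absolute constant $B$.*

*(iii) Suppose a randomized algorithm draws at most $\epsilon^{-2A}$ joint samples and makes at most $c\,d\,\epsilon^{-3}/q$ calls. Then, on some instance, $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $1/2$. This holds even if calls return values and derivatives of every order, and samples are reused adaptively.*

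Taking $d=\lfloor c\epsilon^{-2}\rfloor$ gives $\Omega(\epsilon^{-5}/\log(1/\epsilon))$ for linear responses, within one logarithm of Corollary 3.2(a). With conditional samples, the method of Hu et al. (2023) solves the same instances in $\widetilde{\mathcal O}(\epsilon^{-4})$ calls.

For general $d$, the hard family satisfies Assumption 2.2 with $N=\widetilde{\mathcal O}(d\epsilon^{-2})$ and requires $\widetilde\Omega(N/\epsilon)$ calls. Thus Theorem 3.1 is tight up to logarithms at every polynomial size of $N$. Warm starts reduce the work from $\epsilon^{-2}$ regressions to $\epsilon^{-1}$, and in the worst case they cannot reduce it much further.

**Remark 3.4.** The lower bound concerns the stated models, and particular classes may admit faster methods. It bounds oracle calls, and does not bound the number of samples when calls are free. The upper bounds do not count the arithmetic needed to run the regression oracle or evaluate its stored predictors. That work is polynomial in part (a), given kernel evaluations. Part (b) uses exponential weights, which need not be efficient.

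## References

J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

Anonymous. Fully first-order methods for contextual stochastic bilevel optimization. Manuscript under review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

M. Bouscary, J. Zhang, and S. Amin. Reducing contextual stochastic bilevel optimization via structured function approximation. arXiv:2503.19991, 2025.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

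Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

F. El Khoury, E. Pauwels, S. Vaiter, and M. Arbel. Learning theory for kernel bilevel optimization. arXiv:2502.08457, 2025.

F. El Khoury, H. Zenati, N. Kallus, M. Arbel, and A. Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341, 2026.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 2021.

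Y. Hu, J. Wang, Y. Xie, A. Krause, and D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.

J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

I. Petrulionyte, J. Mairal, and M. Arbel. Functional bilevel optimization for machine learning. arXiv:2403.20233, 2024.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

A. Ruszczyński and S. Yang. A functional model method for nonconvex nonsmooth conditional stochastic optimization. arXiv:2405.10815, 2024.

N. Smith and A. Ruszczyński. Convergence rate of a functional learning method for conditional stochastic optimization. arXiv:2603.13048, 2026.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

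## A Proofs of Main Results

### A.1 Methodologies and Roadmap

We measure a state $\sigma=(x,y,v,G)$ by three errors:

$$
\begin{aligned}
e_y(\sigma)&=\|y-y^\star(x;\cdot)\|_{\mathbb P},\\
e_v(\sigma)&=\sup_{h\in\mathcal H}\mathbb E_\zeta\langle\Gamma_2^0(x,y,v;\zeta),h(\xi)\rangle,\\
e_G(\sigma)&=\|G-\mathbb E_\zeta\Gamma_1^0(x,y,v;\zeta)\|.
\end{aligned}
$$

All three are nonnegative, and we set them to zero for $\varnothing$. Sections A.3 and A.4 bound their growth in one update. Section A.5 converts them into a hypergradient bound. Section A.8 proves the lower bound and can be read independently.

Every update has $\alpha\le\rho\le1$, and therefore

$$
1\le R\le n\le N,\qquad \rho\sqrt{R/n}\le\alpha\rho^{1/4}. \tag{4}
$$

### A.2 Useful Lemmas

**Lemma A.1.** *Under Assumption 2.1, $\|y^\star\|\le\kappa$ and $\|J\|\le\kappa$. Both $J$ and $\nabla F$ are $C$-Lipschitz in $x$, and (3) holds.*

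*Proof.* Strong convexity and condition (iii) give $\|y^\star\|\le\kappa$. The implicit function theorem gives

$$
\nabla^2_{12}\bar g+J^\top\nabla^2_{22}\bar g=0\quad\text{at }(x,y^\star(x;\xi)). \tag{5}
$$

Hence $\|J\|\le\kappa$, and $J$ is a product of bounded Lipschitz matrices. By the chain rule and dominated convergence, $\nabla F=\mathbb E[\nabla_1f+J^\top\nabla_2f]$, which is Lipschitz. After conditioning on $\xi$, the terms of (3) that contain $v$ cancel by (5). □

The next lemma adapts a projection device of Cutkosky & Orabona (2018). In its sums, $p_i$ and $h$ are evaluated at $\xi_i$.

**Lemma A.2.** *For $n\le N$, every sequence of contexts and signals in $\mathbb B$, and every $h\in\mathcal H$,*

$$
\sum_i\langle s_i,p_i-h\rangle\le2\theta\sum_i\|p_i-h\|^2+\frac{2R}{\theta}. \tag{6}
$$

*If $R\le n$ and $\theta=\frac12\sqrt{R/n}$, the right side is at most $8\sqrt{Rn}$.*

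*Proof.* Put $u_i=(s_i+\nu_i)/4$. The vector $h_i(\xi_i)-\theta p_i(\xi_i)$ is a nonnegative multiple of $\nu_i$, and $\langle\nu_i,u_i\rangle\ge0$. Thus (2) gives $\|h_i(\xi_i)-b_i\|^2\ge\|u_i\|^2$. Also,

$$
\|\theta h-b_i\|^2=\|u_i\|^2-2\theta\langle u_i,p_i-h\rangle+\theta^2\|p_i-h\|^2.
$$

The regret bound against $\theta h\in\mathcal H$ therefore yields

$$
\frac\theta2\sum_i\langle s_i+\nu_i,p_i-h\rangle\le\theta^2\sum_i\|p_i-h\|^2+R.
$$

If $\nu_i\ne0$, then $\nu_i=p_i$ is a unit vector, so $\langle\nu_i,p_i-h\rangle\ge0$. This proves (6). The last claim follows from $\|p_i-h\|\le2$. □

A regret bound also implies a uniform martingale inequality, as in Rakhlin & Sridharan (2017).

**Lemma A.3.** *Let $R\le n\le N$. Let $S_i$ be a map from samples to $\mathbb B$ that is determined by $\zeta_1,\dots,\zeta_{i-1}$. Then*

$$
Z:=\sup_{h\in\mathcal H}\sum_{i=1}^n\Big(\mathbb E_\zeta\langle S_i(\zeta),h(\xi)\rangle-\langle S_i(\zeta_i),h(\xi_i)\rangle\Big)
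$$

*satisfies $|Z|_2\le18\sqrt{Rn}$.*

*Proof.* Draw independent copies $\zeta_i'$. The supremum is nonnegative, so by Jensen's inequality, replacing each expectation by its value at $\zeta_i'$ can only increase $|Z|_2$.

Draw independent uniform signs $\tau_i$. Set $(\zeta_i^+,\zeta_i^-)=(\zeta_i',\zeta_i)$ if $\tau_i=1$, and reverse the pair otherwise. By exchangeability, $\tau_i$ is independent of this pair together with all variables of earlier rounds. Since $\mathcal H$ is symmetric, $|Z|_2\le|Z^+|_2+|Z^-|_2$, where

$$
Z^\pm=\sup_h\sum_i\tau_i\langle S_i(\zeta_i^\pm),h(\xi_i^\pm)\rangle.
$$

Run a forecaster with $\theta=\frac12\sqrt{R/n}$ on the contexts $\xi_i^+$ and signals $-\tau_iS_i(\zeta_i^+)$. Lemma A.2 gives

$$
0\le Z^+\le8\sqrt{Rn}+\sum_i\tau_i\langle S_i(\zeta_i^+),p_i(\xi_i^+)\rangle.
$$

The last sum is a martingale with increments bounded by one. Hence $|Z^+|_2\le8\sqrt{Rn}+\sqrt n\le9\sqrt{Rn}$. The same argument applies to $Z^-$. □

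### A.3 The Convergence Rate of the Response Loop

In this section and the next, the input of Algorithm 1 is fixed. Either $\sigma=\varnothing$ and $\rho=1$, or $\|x'-x\|\le\rho$ for a power of two $\rho\in[\alpha,1]$.

**Lemma A.4.** *The signals in step 2 lie in $\mathbb B$, we have $\|y'-y\|_\infty\le B\rho$, and*

$$
|e_y(\sigma')|_2\le(1+4\kappa^2\rho)\,e_y(\sigma)+11\kappa B\alpha\rho^{1/4}.
$$

*Proof.* The numerator of the signal has norm at most $\ell\rho+\ell B\rho\le2\ell B\rho$. For $\sigma=\varnothing$, this uses Assumption 2.1(iii). The bound on $y'-y$ holds because $\|p_i\|_\infty\le1$.

For $\sigma\ne\varnothing$, define the maps

$$
e=y-y^\star(x;\cdot),\qquad w^\star=y^\star(x';\cdot)-y^\star(x;\cdot),\qquad r(w)=\nabla_2\bar g(x',y+w)-\nabla_2\bar g(x,y).
$$

The optimality conditions at $x$ and $x'$ give, for each context,

$$
r(w^\star)=\int_0^1\big[\nabla_{22}^2\bar g(x',y^\star(x')+te)-\nabla_{22}^2\bar g(x,y^\star(x)+te)\big]e\,dt.
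$$

The two arguments are at distance at most $2\kappa\rho$, so $\|r(w^\star)\|_{\mathbb P}\le2\ell\kappa\rho\,e_y(\sigma)$. For $\sigma=\varnothing$, set $e=0$, $w^\star=y^\star(x';\cdot)$ and $r(w)=\nabla_2\bar g(x',w)$. The same bound holds because $r(w^\star)=0$.

Choose $h\in\mathcal H$ with $\|B\rho h-w^\star\|_{\mathbb P}\le\rho\alpha$. Then

$$
\|r(B\rho h)\|_{\mathbb P}\le2\ell\kappa\rho\,e_y(\sigma)+\ell\rho\alpha.
$$

Let $X^2=\frac1n\sum_i\mathbb E\|p_i-h\|_{\mathbb P}^2$. Given the past and $\xi_i$, the mean of $s_i$ is $r(B\rho p_i)/(2\ell B\rho)$. The map $r$ is $\mu$-strongly monotone at each context. With the Cauchy–Schwarz inequality, this gives

$$
\frac1n\sum_i\mathbb E\langle s_i,p_i-h\rangle\ge\frac{X^2}{2\kappa}-\frac{\kappa e_y(\sigma)+\alpha/2}{B}\,X.
$$

By (6), the left side is at most $X^2/(4\kappa)+16\kappa R/n$. Solving the quadratic inequality,

$$
X\le\frac{4\kappa^2e_y(\sigma)+2\kappa\alpha}{B}+8\kappa\sqrt{R/n}.
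$$

Finally, $y'-y^\star(x';\cdot)=e+\frac{B\rho}n\sum_ip_i-w^\star$. Hence $|e_y(\sigma')|_2\le e_y(\sigma)+B\rho X+\rho\alpha$, and (4) gives the claim. □

### A.4 The Error of the Balancing Loop

**Lemma A.5.** *Suppose $\alpha\le\rho_0$ and $\|v\|_\infty+a\le2\kappa$. Then the signals in step 4 lie in $\mathbb B$, we have $\|v'\|_\infty\le\|v\|_\infty+a$, and*

$$
|e_v(\sigma')|_2\le e_v(\sigma)+C\alpha\rho^{1/4},\qquad |e_G(\sigma')|_2\le e_G(\sigma)+C\alpha\rho^{1/4}.
$$

*Proof.* The bound on $v'$ follows from $\|w_i\|_\infty\le a$. Condition on $y'$. Let $d_i^0$ be $d_i$ with $\Gamma^0$ in place of $\Gamma$. Then

$$
d_i^0=c_i-\nabla^2g(x',y';\zeta_i)\binom0{w_i},\qquad c_i=\Gamma^0(x',y',v;\zeta_i)-\Gamma^0(x,y,v;\zeta_i).
$$

For $\sigma\ne\varnothing$, we have $\|c_i\|\le\ell(1+2\kappa)\cdot2B\rho\le\mu a$. For $\sigma=\varnothing$, the subtracted term is absent, so $c_i=\nabla f$ and $\|c_i\|\le\ell=\mu a$. In both cases $\|d_i^0\|\le2\ell a$. Since $w_i=a\operatorname{sgn}(p_i)$, strong convexity gives

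$$
\langle d_{i,2}^0,p_i(\xi_i)\rangle\le(\|c_i\|-\mu a)\,\|p_i(\xi_i)\|\le0. \tag{7}
$$

When the third argument has norm at most $2\kappa$, Taylor's theorem gives $\|\Gamma-\Gamma^0\|\le4\ell\kappa^2/\lambda$. Moreover $a\ge6\kappa^2\alpha$ in both cases. Therefore

$$
\|d_i-d_i^0\|\le8\ell\kappa^2\alpha^2\le2\ell a\alpha. \tag{8}
$$

In particular $\|d_i\|\le4\ell a$, so the signals lie in $\mathbb B$. Lemma A.2, (7) and (8) now imply

$$
\sup_{h\in\mathcal H}\frac1n\sum_i\langle d_{i,2}^0,h(\xi_i)\rangle\le32\ell a\sqrt{R/n}+4\ell a\alpha. \tag{9}
$$

Write $d_i^0(\zeta)$ for the expression $d_i^0$ evaluated at an arbitrary sample. This map is determined before $\zeta_i$ is drawn. Since $\Gamma^0$ is affine in its third argument,

$$
\frac1n\sum_id_i^0(\zeta)=\Gamma^0(x',y',v';\zeta)-\Gamma^0(x,y,v;\zeta), \tag{10}
$$

again without the subtracted term if $\sigma=\varnothing$. Apply Lemma A.3 with $S_i=d_{i,2}^0/(2\ell a)$. Together with (9) and (10), it gives

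$$
|e_v(\sigma')|_2\le e_v(\sigma)+68\ell a\sqrt{R/n}+4\ell a\alpha.
$$

The vectors $d_{i,1}^0-\mathbb E_\zeta d_{i,1}^0(\zeta)$ are martingale differences with second moments at most $(2\ell a)^2$. By (8) and (10),

$$
|e_G(\sigma')|_2\le e_G(\sigma)+2\ell a/\sqrt n+2\ell a\alpha.
$$

Both claims follow from $a\le C\rho$ and (4). □

### A.5 The Error of the Hypergradient

**Lemma A.6.** *Every state with $\|v\|_\infty\le2\kappa$ satisfies*

$$
\|G-\nabla F(x)\|\le e_G(\sigma)+Be_v(\sigma)+C(e_y(\sigma)+\alpha).
$$

*Proof.* The map $\Gamma^0$ is bounded by $3\ell\kappa$ and is $3\ell\kappa$-Lipschitz in $y$. Replacing $y^\star$ by $y$ in (3) therefore changes the right side by at most $Ce_y(\sigma)$. It remains to bound $\mathbb E[J^\top\Gamma_2^0(x,y,v;\zeta)]$.

Fix a unit vector $u$. Since $J$ is Lipschitz, $Ju$ is uniformly within $C\alpha$ of $(y^\star(x+\alpha u;\cdot)-y^\star(x;\cdot))/\alpha$. By Assumption 2.2(ii), some $h\in\mathcal H$ satisfies $\|Ju-Bh\|_{\mathbb P}\le C\alpha$. Hence

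$$
\langle u,\mathbb E[J^\top\Gamma_2^0]\rangle=\mathbb E\langle Ju,\Gamma_2^0\rangle\le Be_v(\sigma)+C\alpha.
$$

Take the supremum over $u$. □

### A.6 Proof of Theorem 3.1

Each step has length at most $\alpha$, so $\|x_k-x_{k-2^j}\|\le2^j\alpha$. If $2^j$ is the largest power of two dividing $k$, then $2^{j+1}$ divides $k-2^j$. Thus $\sigma_k$ arises from one restart followed by updates whose scales are distinct powers of two below $\rho_0$. These scales satisfy

$$
\sum\rho\le\rho_0,\qquad\sum\rho^{1/4}\le C,\qquad\prod(1+4\kappa^2\rho)\le\exp(1).
$$

The radii $a$ along this sequence sum to at most $\kappa+6\kappa^2B\rho_0\le2\kappa$. So the hypothesis of Lemma A.5 always holds.

Apply Lemmas A.4 and A.5 conditionally on the history before each update, and use Minkowski's inequality. Each of the three errors of $\sigma_k$ then has $|\cdot|_2$ norm at most $C\alpha$. By Lemma A.6,

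$$
|E_k|_2\le C\alpha,\qquad E_k:=\|G_k-\nabla F(x_k)\|.
$$

Smoothness of $F$ gives $F(x_{k+1})\le F(x_k)-\alpha\|G_k\|+\alpha E_k+C\alpha^2$. Summing, and using $K=\alpha^{-2}$,

$$
\frac1K\sum_k\|G_k\|\le C\alpha+\frac1K\sum_kE_k.
$$

Each of the $K/2$ smallest values of $\|G_k\|$ is at most twice this average. Also $\mathbb EE_{\hat k}^2\le\frac2K\sum_k\mathbb EE_k^2$. Since $\|\nabla F(\hat x)\|\le\|G_{\hat k}\|+E_{\hat k}$, we obtain $\mathbb E\|\nabla F(\hat x)\|^2\le C\alpha^2$.

There are $1/(\alpha\rho_0)$ restarts and at most $1/(\alpha\rho)$ updates of each smaller scale $\rho$. Each update uses $2n\le4\rho^{3/2}N$ samples. The total is at most

$$
\frac{4N}{\alpha}\Big(\frac1{\rho_0}+\sum_\rho\rho^{1/2}\Big)\le\frac{CN}\alpha.
$$

Each sample is used for one regression round and at most six gradients. □

### A.7 Proof of Corollary 3.2

Take $\alpha$ to be the largest power of two with $\alpha\le\rho_0$ and $C\alpha^2\le\epsilon^2$, where $C$ is the constant of Theorem 3.1.

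(a) Let $\mathcal H=\{W\varphi:\|W\|_{\rm HS}\le1\}$. Assumption 2.2(ii) holds with zero error. Projected online gradient descent has regret $\mathcal O(\sqrt n)$ for convex losses with bounded gradients on a bounded convex set (Zinkevich, 2003). Here the gradients have norm at most $4$ and the set has diameter $2$. Thus $N=\mathcal O(\alpha^{-4})$ suffices.

(b) Choose $c$ so that $c\epsilon^2\le\alpha^2/2$. Let $\Pi$ denote pointwise projection onto $\mathbb B$. Let $\mathcal H_0$ consist of the maps

$$
\Pi(h/\kappa)\qquad\text{and}\qquad\Pi\big((h'-h)/(\kappa\rho)\big),
$$

for $h,h'\in\mathcal Y$ and powers of two $\rho\in[\alpha,1]$. Set $\mathcal H=[-1,1]\cdot\mathcal H_0$ and $B=\kappa$. The true responses and difference quotients are bounded by $\kappa$, so projection does not increase the approximation error. That error is at most $\alpha^2/\rho\le\alpha$, which verifies Assumption 2.2(ii).

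For $\beta$-exp-concave losses, exponentially weighted averaging over $m$ experts has regret at most $\beta^{-1}\log m$ (Cesa-Bianchi & Lugosi, 2006, Chapter 3). The square loss on $\mathbb B$ is $1/8$-exp-concave. Restricting the scalar multiplier to a grid of mesh $1/n$ changes each loss by at most $4/n$. So the regret against $\mathcal H$ is at most $8\log((2n+1)|\mathcal H_0|)+4$, and $N=\mathcal O(\alpha^{-2}\log(|\mathcal Y|/\alpha))$ suffices.

Finally, a Lipschitz model has a uniform $t$-net of size at most $(1+4M^2/t)^D$. Take $t=c\epsilon^2$. □

### A.8 Proof of Theorem 3.3

In this section, $C,C_1,C_2,c_0$ are absolute constants. Set

$$
T=\lfloor1/(8\epsilon)\rfloor,\qquad\delta=1/T,\qquad n=\Big\lfloor\frac{d}{16q\delta^2}\Big\rfloor,\qquad d_x=T+nT^7,\qquad x_0=0.
$$

We show that $nT=\Omega(d\epsilon^{-3}/q)$ calls do not suffice. The objective is a chain with $T$ hidden directions. The oracle conceals direction $j$ until the algorithm predicts the $j$-th regression function at some sampled context, and $n$ calls are too few to do so.

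**Step 1: the distribution.** Let $U=(u_1,\dots,u_T)$ be a uniformly random orthonormal frame in $\mathbb R^{d_x}$. Let $\Theta_1,\dots,\Theta_T\in\mathbb R^{q\times d}$ have independent standard Gaussian entries. Define

$$
m_j(\xi)=q^{-1/2}\operatorname{clip}(\delta\Theta_j\xi),
$$

where each coordinate is clipped to $[-c_0,c_0]$. The constant $c_0\le1/2$ is chosen in Step 4. Note that $\|m_j\|\le c_0$. Given $\xi$, let $\eta=(\eta_1,\dots,\eta_T)$ have independent $\pm1$ entries, with $\eta_j\in\{\pm1\}^q$ and $\mathbb E[\eta_j\mid\xi]=\sqrt q\,m_j(\xi)$.

**Step 2: the losses.** Fix a smooth even function $\omega$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Put

$$
\Psi(s)=(1-\omega(s))\mathbf 1\{s>0\},\qquad\Phi(s)=\int_{-\infty}^s\big(\omega(r/4)-\omega(r/\delta)\big)dr,\qquad\chi(s)=\int_0^s\omega(r/\delta)\,dr.
$$

The functions $\Psi$ and $\Phi$ are nonnegative and nondecreasing. Moreover, $\Phi\le16$, $\Phi'$ is even, $\Phi$ is constant on $[-\delta,\delta]$, and $|\chi|\le2\delta$. For $t\in\mathbb R^T$, with $t_0=5$, define

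$$
\begin{aligned}
H(t)&=\sum_{j=1}^T\big[\Psi(-t_{j-1})\Phi(-t_j)-\Psi(t_{j-1})\Phi(t_j)\big],\\
\gamma_j(t)&=\omega(t_j)\,\omega\Big(2\sum_{1\le i<j}\omega(t_i/2)^2\Big),\\
Q(t,y;\xi)&=H(t)-\sum_{j=1}^T\gamma_j(t)\,\chi(t_j)\,\omega\big(10\|y-m_j(\xi)\|/\delta\big).
\end{aligned}
$$

The chain $H$ has a flat piece in each coordinate. The last sum restores the missing slope when $y$ is close to $m_j(\xi)$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=C_1\sqrt T\,(1-\omega(2r/T))$. With $t=U^\top x$, set

$$
\begin{aligned}
f(x,y;\zeta)&=\delta\big[\omega(\|x\|/T)\,Q(t,y;\xi)+\psi(\|x\|)\big],\\
g(x,y;\zeta)&=\tfrac12\|y\|^2-\omega(\|y\|/C_2)\,\langle y,Y(x;\eta)\rangle,\\
Y(x;\eta)&=\omega\big(\|x\|/(2T)\big)\sum_j\gamma_j(t)\,\eta_j/\sqrt q.
\end{aligned}
$$

**Step 3: regularity.** Suppose $\gamma_j$ or one of its derivatives is nonzero at $t$. Then $|t_j|<2$ and $\sum_{1\le i<j}\omega(t_i/2)^2<1$. The first condition gives $\omega(t_j/2)=1$, so the second fails for every larger index. Hence at most one index is active at any point.

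Where the inner sum is below one, its gradient is bounded by $C$. Its second and third derivatives are diagonal tensors with bounded entries. So the first three derivatives of $\gamma_j$ are bounded by $C$.

The Hessian of $H$ is tridiagonal with entries of order at most $1/\delta$. The active summand in $Q$ has value at most $2\delta$, gradient at most $C$ and Hessian at most $C/\delta$. Consequently,

$$
|Q|\le CT,\qquad\|\nabla Q\|\le C\sqrt T,\qquad\|\nabla^2Q\|\le CT.
$$

The cutoff $\omega(\|x\|/T)$ has first and second derivatives of orders $T^{-1}$ and $T^{-2}$. Since $\delta=1/T$, both $f$ and $\nabla f$ are Lipschitz with absolute constants.

We have $\|Y\|\le1$, and the first three derivatives of $Y$ are bounded. The map $y\mapsto\omega(\|y\|/C_2)y$ is bounded together with its first three derivatives, and its second derivative is at most $C/C_2$. For large $C_2$, the function $g$ is therefore $1/2$-strongly convex and satisfies Assumption 2.1(ii) and (iii). The gradient of $\bar g$ in $y$ vanishes at $\mathbb E[Y\mid\xi]$, so

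$$
y^\star(x;\xi)=\omega\big(\|x\|/(2T)\big)\sum_j\gamma_j(t)\,m_j(\xi). \tag{11}
$$

Call an instance *admissible* if every row of every $\Theta_j$ has norm at most $\sqrt d+\sqrt q$. The family in the theorem consists of the admissible instances. By Gaussian concentration, admissibility fails with probability at most $Tqe^{-q/2}$.

By (11), every response has the form $\beta q^{-1/2}\operatorname{clip}(\delta\Theta\xi)$ with $\beta\in[0,1]$. These maps form a Lipschitz model with $qd+1$ parameters and polynomial scale. If $d\le c\epsilon^{-2}$ for small $c$, then $\delta(\sqrt d+\sqrt q)\le c_0$, and clipping never occurs. In that case (11) equals $W(x)\xi$. Since $\|\delta\Theta_j/\sqrt q\|_{\rm HS}\le c_0$, the map $W$ is bounded and Lipschitz with absolute constants. This proves (ii).

**Step 4: the gradient is large.** The cutoff in (11) equals one wherever the cutoff in $f$ is nonzero. Hence

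$$
F(x)=\delta\big[\omega(\|x\|/T)\,\bar Q(t)+\psi(\|x\|)\big],\qquad\bar Q(t)=H(t)-\sum_j\chi(t_j)\,\phi_j(\gamma_j(t)),
$$

where $\phi_j(s)=s\,\mathbb E_\xi\,\omega\big(10(1-s)\|m_j(\xi)\|/\delta\big)$. Since $|\bar Q|\le CT$ and $\psi\ge0$, the initial gap is bounded by an absolute constant. This completes (i).

On $[0,1]$ we have $|\phi_j'|\le1+Cc_0/\delta$. Choose $c_0$ so that, for small $\delta$,

$$
\sum_j|\chi(t_j)\,\phi_j'(\gamma_j(t))|\,\|\nabla\gamma_j(t)\|\le C(\delta+c_0)\le\tfrac12. \tag{12}
$$

In particular, $\|\nabla\bar Q\|\le C\sqrt T$.

Suppose $|t_T|\le4$, and let $j\ge1$ be the first index with $|t_j|\le4$. Every term of $\partial_jH$ is nonpositive, and $|t_{j-1}|>4$. Thus $\partial_jH\le-1+\omega(t_j/\delta)$. If $\omega(t_j/\delta)\ne0$, then $\gamma_j(t)=1$, and $\phi_j(1)=1$. With (12), this shows in all cases that $\partial_j\bar Q\le-1/2$.

If also $\|x\|\le T$, then, because $\psi'$ vanishes on $[0,T/2]$,

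$$
\langle u_j,\nabla F(x)\rangle\le\delta\big(-\tfrac12+8C_1/\sqrt T\big)\le-\delta/4.
$$

If $\|x\|\ge T$, then $\|\nabla F(x)\|\ge\delta(C_1-C)\sqrt T\ge\delta$ for a sufficiently large $C_1$. Since $\delta\ge8\epsilon$,

$$
\|\nabla F(x)\|\ge2\epsilon\quad\text{whenever }|\langle u_T,x\rangle|\le4\text{ or }\|x\|\ge T. \tag{13}
$$

**Step 5: a simulated oracle.** Draw all $S=\lfloor\epsilon^{-2A}\rfloor$ samples in advance and reveal their contexts $\xi_1,\dots,\xi_S$. Pad the algorithm to $nT$ calls, and divide them into $T$ stages of $n$ calls.

In stage $j$, answer each call using the functions obtained by setting $t_i=0$ for all $i\ge j$. Then $\gamma_i=0$ for $i>j$, and $\chi(t_j)=0$. Apart from the query and its context, the answer depends only on

$$
u_1,\dots,u_{j-1},\qquad\Theta_1,\dots,\Theta_{j-1},\qquad\text{and the blocks }\eta_1,\dots,\eta_j\text{ of the queried sample.}
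$$

Call a stage-$j$ query $(x,y)$ to sample $a$ *good* if $\|x\|>4T$, or if

$$
\max_{i\ge j}|\langle u_i,x\rangle|<\delta\qquad\text{and}\qquad\|y-m_j(\xi_a)\|>\delta/5. \tag{14}
$$

Near a good query, the true and simulated functions coincide. If $\|x\|>4T$, both radial cutoffs vanish. Under (14), $H$ and all the $\gamma_i$ are unchanged by setting $t_j,\dots,t_T$ to zero, and the summands of $Q$ with index at least $j$ vanish. So if all queries of the simulated run are good, it equals the true run, for derivatives of every order.

We now work in the simulated run. Given the history before a stage-$j$ query and $u_1,\dots,u_{j-1}$, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d_x-T$. For $\|x\|\le4T$, Chebyshev's inequality gives

$$
\mathbb P(|\langle u_i,x\rangle|\ge\delta)\le16T^4/(d_x-T).
$$

The same bound applies to $u_T$ and the output. By a union bound, the following holds except with probability $32/T$. The first part of (14) is satisfied by every query of norm at most $4T$, and the output satisfies the condition in (13).

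**Step 6: no query predicts its regression function.** By Hoeffding's inequality, except with probability $S^2e^{-q/2}$,

$$
\langle\xi_a,\xi_b\rangle^2\le q/d\qquad\text{for all }a\ne b. \tag{15}
$$

This is where we use that the samples are joint.

Fix a stage $j$ and an index $a$. Condition on contexts satisfying (15), on $U$, on the algorithm's random seed, and on the matrices and sample blocks with indices below $j$. Condition also on $\Theta_j(I-\xi_a\xi_a^\top)$. The earlier stages are now fixed, and $z=\Theta_j\xi_a$ is still standard Gaussian in $\mathbb R^q$.

Stage $j$ is a deterministic procedure that adaptively reads the block $\eta_j$ of at most $n$ distinct samples. Let $P_z$ be the law of the blocks it reads, given $z$, and let $\Lambda_z=dP_z/dP_0$.

For two laws on $\{\pm1\}$ with means $m,m'\in[-1/2,1/2]$, the likelihood ratio has second moment

$$
1+\frac{(m-m')^2}{1-m'^2}\le\exp\big(2(m-m')^2\big)
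$$

under the second law. Replacing $z$ by $0$ changes the mean of block $j$ of sample $b$ by at most $\delta\|z\|\,|\langle\xi_a,\xi_b\rangle|$ in Euclidean norm. Therefore the running squared likelihood ratio, multiplied by

$$
\exp\Big(-2\delta^2\|z\|^2\sum_{b\text{ read}}\langle\xi_a,\xi_b\rangle^2\Big),
$$

is a supermartingale under $P_0$. By (15), the sum is at most $1+nq/d$ on every path. Our choice of $n$ gives $2\delta^2(1+nq/d)\le1/4$. Hence

$$
\mathbb E_z\mathbb E_{P_0}\Lambda_z^2\le\mathbb E_ze^{\|z\|^2/4}=2^{q/2}. \tag{16}
$$

Let $\mathcal E$ be the event that some query of this stage satisfies $\|z-\sqrt q\,y/\delta\|\le\sqrt q/5$. Under the product of the Gaussian law and $P_0$, the queries are independent of $z$. A ball of radius $\sqrt q/5$ has Gaussian measure at most

$$
(2\pi)^{-q/2}(2\pi e/q)^{q/2}(\sqrt q/5)^q=(\sqrt e/5)^q\le e^{-q}.
$$

So $\mathcal E$ has probability at most $ne^{-q}$ under the product law. By (16) and the Cauchy–Schwarz inequality, its probability in the simulated run is at most

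$$
\big(ne^{-q}\,2^{q/2}\big)^{1/2}\le\sqrt n\,e^{-q/4}.
$$

Except with probability $2qe^{-c_0^2/(2\delta^2)}$, no coordinate of $\delta z$ is clipped, and then $m_j(\xi_a)=\delta z/\sqrt q$. In that case a violation of the second part of (14) at sample $a$ implies $\mathcal E$.

**Step 7: conclusion.** Sum over $j$ and $a$, and add the other exceptional events. Their total probability is at most

$$
Tqe^{-q/2}+\frac{32}T+S^2e^{-q/2}+ST\Big(\sqrt n\,e^{-q/4}+2qe^{-c_0^2/(2\delta^2)}\Big).
$$

This tends to zero with $\epsilon$, because $S\le\epsilon^{-2A}$, $T\le\epsilon^{-1}$, $n\le\epsilon^{-A-2}$ and $e^{-q/4}\le\epsilon^{4A}$.

Outside these events, the instance is admissible, the true run equals the simulated run, and (13) gives $\|\nabla F(\hat x)\|\ge2\epsilon$. Averaging over $(U,\Theta)$ shows that this inequality holds with probability at least $1/2$ on some fixed admissible instance. This proves (iii). □
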